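# Contextual Bandits under Additive Gaussian Noise: A Cube-Root Law and the Multi-Client Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a contextual bandit whose contexts and rewards are seen only by memoryless clients. The clients report to a learner over a Gaussian channel under a second-moment constraint. Without contexts, the minimax regret is known to be governed by the Shannon capacity of the channel. We show that with contexts it is not.

For one client, $S$ contexts, $K$ arms and horizon $T$, the minimax regret is $\Theta(T\wedge S^{5/6}\,\mathtt{SNR}^{-1/6}\sqrt{KT})$ whenever $(\ln eS)^{3/2}/S\le\mathtt{SNR}\le S^2$. Attaining the centralized regret therefore takes an SNR of order $S^2$. Yet any fixed positive SNR is polynomially better than any fixed number of noiseless bits per round. For Lipschitz rewards on $[0,1]$, the minimax regret is $\Theta(T^{8/11})$.

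These results follow from one formula that covers any number of clients sharing the channel, any SNR, and any fixed number of channel uses per round. The bounds match up to constants at every horizon when there are at most $S$ clients, and beyond an explicit horizon otherwise.

## 1 Introduction

In a *contextual bandit*, a context arrives in each round, an arm is pulled, and a reward is drawn from a distribution that depends on both. The goal is to compete with the best arm for each context.

In distributed applications, the context and the reward are observed by a remote client, and the uplink to the learner is the bottleneck. Without contexts, a constant number of noiseless bits per round suffices for the centralized regret of a multi-armed bandit [2, 3]. Mayekar, Scarlett and Tan [1] replaced the noiseless link by an additive white Gaussian noise channel, used by a memoryless client with limited average power. They found the leading term of the regret to be $\sqrt{KT/(\mathtt{SNR}\wedge1)}$, with a converse based on capacity. They left the multi-client setting open.

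Capacity also gives the answer, up to logarithms, for over-the-air mean estimation and convex optimization [5, 6, 7]. This suggests that contexts should be cheap, since naming one of $S$ contexts takes only $\log_2 S$ bits. We ask:

**Q1:** *What SNR is needed for the centralized regret when the contexts stay with the clients?*

**Q2:** *How does the minimax regret depend jointly on the SNR, the number of contexts and the number of clients?*

The closest work on hidden contexts is that of Hanna, Yang and Fragouli [4], on $d$-dimensional linear bandits with noiseless links. For a known context distribution they send no context bits and obtain regret $\tilde O(d\sqrt T)$. Our problem has $d=SK$, so that guarantee is linear in $S$. The cost of a finite message alphabet in distribution and density estimation is determined in [8, 9]. The Gaussian channel turns out to obey a different law.

### 1.1 Our Contributions

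Suppose that $M$ clients share $n$ real channel uses per round. Put
$$\lambda=\frac MS,\qquad \rho=M\cdot\mathtt{SNR},\qquad \ell=1+|\ln\lambda|,$$
and define the *effective number of samples per round*
$$N=N(\rho)=\begin{cases}\min\Big\{M,\ \dfrac{\ln(1+\rho)}{\ell},\ (\lambda^2\rho^{\,n})^{1/(n+2)}\Big\},& M\le S,\\[3mm] \min\Big\{M,\ \lambda\rho,\ \lambda\Big(1+\dfrac{\ln(1+\rho)}{\ell}\Big)\Big\},& M>S.\end{cases}\tag{1}$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $n$.

**Theorem 1.1.** *Let $K\ge2$. If $M\le S$, then for every $T\ge1$ and $\mathtt{SNR}>0$, the minimax regret satisfies*
$$R_T^*\asymp M\min\Big\{T,\ \sqrt{SKT/N}\Big\}.$$
*If $M>S$, the lower bound holds for every $T$ and the upper bound holds for $T\ge\lambda^2SK/N$.*

The centralized rate corresponds to $N=M$. The case $S=M=n=1$ recovers the rate of [1] for bounded rewards. We describe three consequences for $n=1$.

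**A cube-root law.** For one client and $(\ln eS)^{3/2}/S\le\mathtt{SNR}\le S^2$, formula (1) gives $N\asymp(\mathtt{SNR}/S^2)^{1/3}$. The answer to Q1 is therefore $\mathtt{SNR}\asymp S^2$.

**A new regret exponent.** For continuous contexts, the channel changes the exponent of $T$ (Corollary 4.6). For one client the comparison is as follows.

| Uplink | $S$ contexts, large $T$ | Lipschitz rewards on $[0,1]$ |
|---|---|---|
| Unconstrained | $\Theta(S^{1/2}\sqrt{KT})$ | $\Theta(T^{2/3})$ |
| Gaussian, any fixed SNR | $\Theta(S^{5/6}\sqrt{KT})$ | $\Theta(T^{8/11})$ |
| Any fixed number of noiseless bits | $\Omega(S\sqrt{KT})$ | $\Omega(T^{3/4})$ |

**A plateau in the number of clients.** At fixed SNR, $N$ grows linearly in $M$ until $M\approx S^{2/3}$. It then stays of constant order up to $M=S^{1-\epsilon}$, for any fixed $\epsilon>0$. In that range, additional clients do not improve the rate of learning.

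The lower bound rests on a new inequality for the Fisher information of sparse observations sent over a Gaussian channel (Lemma 3.2). It combines a continuous version of the finite-alphabet bound of [8] with a tail bound from the power constraint. To handle many clients, we average over subsets of them, using the variance-drop idea from the monotonicity of entropy [11]. A related summation over scales appears in streaming lower bounds for the coin problem [12].

Our encoders draw on flash signaling [13], type-based multiple access [14] and unsourced random access [15]. Digital packing of sums was used for optimization in [7]. A concern raised in [1] is that digital decoding errors accumulate into linear regret. We avoid this by inverting the error kernel exactly, as is done for randomized response.

## 2 Setup and Preliminaries

**The distributed contextual bandit over a Gaussian channel.** Round $t\in[T]$ proceeds as follows.

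1. The learner broadcasts side information, which may be any function of its random seed and of $Y_1,\dots,Y_{t-1}$.
2. Each client $i\in[M]$ receives an independent uniform context $s_{t,i}\in[S]$. Using the side information, the context and fresh private randomness, it pulls an arm $A_{t,i}\in[K]$. It observes a reward $X_{t,i}$.
3. From these quantities the client forms a signal $C_{t,i}\in\mathbb R^n$. On every bandit instance, the signal must satisfy
$$\mathbb E|C_{t,i}|^2\le P.\tag{2}$$
4. The learner observes $Y_t=\sum_iC_{t,i}+Z_t$, where the $Z_t\sim\mathcal N(0,\sigma^2I_n)$ are independent.

We write $\mathtt{SNR}=P/\sigma^2$ and rescale so that $\sigma=1$. The norm $|\cdot|$ is Euclidean, and information is measured in nats.

*Remark 1.* As in [1], clients retain nothing between rounds, and the expectation in (2) includes the history. The lower bound must therefore cover schemes that concentrate their power on rare histories.

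**Reward distributions.** An instance assigns to each pair $(s,a)$ a distribution on $[-1,1]$ with mean $\mu_{s,a}$. Rewards are drawn independently from these distributions.

**Regret.** The regret of a scheme is
$$R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\Big(\max_a\mu_{s_{t,i},a}-\mu_{s_{t,i},A_{t,i}}\Big).$$
The minimax regret $R_T^*$ is the infimum over schemes of the supremum over instances.

**A bandit algorithm for finite-variance feedback.** We use a variant of MOSS [16] with median-of-means estimates [17]. It is described and analyzed in Appendix C.

**Lemma 2.1.** *Consider $K$ arms with means in $[-1,1]$. Suppose that, given the past, each pull returns an unbiased estimate of the arm's mean with variance at most a known $\alpha^2$. There is an algorithm whose regret over $\tau$ pulls is $O(\alpha\sqrt{K\tau}+K)$.*

## 3 Information-Theoretic Lower Bound

**Theorem 3.1.** *For $K\ge2$ and all $S,M,T$ and $\mathtt{SNR}$, we have $R_T^*\gtrsim M\min\{T,\sqrt{SKT/N}\}$.*

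The main step concerns a single round. In the next lemma, $V_i$ is the score of client $i$. Its nonzero coordinate is the context–arm pair that the client observed, and its sign is the reward.

**Lemma 3.2.** *Let $(V_i,C_i)$, $i\in[M]$, be independent pairs. Suppose that each $V_i$ has a symmetric law on $\{0,\pm e_1,\dots,\pm e_D\}$, with $\Pr(V_i\in\{\pm e_j\})\le1/S$ for all $j$. Suppose that $\sum_i\mathbb E|C_i|^2\le\rho$, and let $Y=\sum_iC_i+Z$ with $Z\sim\mathcal N(0,I_n)$ independent. Then*
$$J:=\mathbb E\,\Big|\,\mathbb E\Big[\sum_iV_i\,\Big|\,Y\Big]\Big|^2\le c_0N(\rho),$$
*where $c_0$ depends only on $n$.*

Both proofs are in the appendix. The exponent $n/(n+2)$ has a simple explanation. A ball of radius $r$ holds about $r^n$ distinguishable outputs, and each contributes at most $\lambda$ to $J$. The output leaves the ball with probability at most about $\rho/r^2$. Balancing $\lambda r^n$ against $\rho/r^2$ gives the third term in (1).

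*Remark 2 (Capacity cannot give this bound).* Let $M=1$. Consider an erasure link that delivers the context and a binary reward with probability $p$. Its capacity is $p\ln(2S)$, and it inflates the regret by $O(p^{-1/2})$. At constant capacity, an argument using only capacity can thus prove a penalty of at most $O(\sqrt{\ln(2S)})$. The true penalty for $n=1$ is $S^{1/3}$.

*Remark 3 (Finite alphabets).* For $M=1$ and a link with $q$ possible outputs, the proof of (7) below gives $J\le q/S$; compare [8]. Appendix B then applies with $N$ replaced by $q/S$. This and the embedding in Appendix A give the last row of the table.

## 4 Bandit Algorithms over a Gaussian Channel

### 4.1 Our Encoding Primitive: Probes

Each client first rounds its reward to $\pm1$ at random, preserving the mean. Suppose that every context $s$ has been assigned an arm $a_s$.

A *probe of size $m$ and energy $\mathcal E$* is a one-round protocol for a given block of $m\le S$ contexts with the following properties, on every instance:

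- Each client spends expected energy at most $\mathcal E/M$.
- For each $s$ in the block, the learner obtains an unbiased estimate of $\mu_{s,a_s}$ with variance $\lesssim1/\lambda$.

The *yield* of the probe is $N'=\lambda m\min\{1,\rho/\mathcal E\}$. In all our probes, clients whose contexts lie outside the block send zero.

**Algorithm.**

1. Cover $[S]$ by $\lceil S/m\rceil$ blocks of size $m$. Divide time into epochs of $L=\lceil S/m\rceil\lceil\mathcal E/\rho\rceil$ rounds.
2. Run one copy of the algorithm of Lemma 2.1 for each context. At the start of an epoch, copy $s$ selects the arm $a_s$ used in context $s$ throughout that epoch.
3. Probe each block once per epoch, in distinct rounds chosen uniformly at random. All clients send zero in the remaining rounds.
4. At the end of the epoch, give each copy one estimate of the mean of its selected arm.

**Lemma 4.1.** *This algorithm satisfies (2), and*
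$$R_T\lesssim M\sqrt{SKT/N'}+\lambda MSK/N'.$$

*Proof.* A given round is a probe with probability at most $\rho/\mathcal E$. Each client's expected energy in that round is therefore at most $\rho/M=P$.

One pull by copy $s$ accounts for at most $\lambda L$ actual pulls in expectation. For $T\ge L$, Lemma 2.1 with $\alpha^2\asymp1/\lambda$ and $\tau=\lceil T/L\rceil$ gives
$$R_T\lesssim S\lambda L\Big(\sqrt{\frac{KT}{\lambda L}}+K\Big)=M\sqrt{\frac{KTL}\lambda}+MLK.$$
For $T<L$ we have $R_T\le2ML$. Finally, $L\le4\lambda S/N'$. ∎

Our digital probes use the following fact to remove the bias caused by decoding errors.

**Fact 1.** *Let $Q$ be a Markov kernel on a countable set with $Q(x,x)\ge1-\delta\ge3/4$ for all $x$, and let $\Gamma=I-Q$. For bounded $f$, the function $\tilde f=\sum_{k\ge0}\Gamma^kf$ satisfies $Q\tilde f=f$ and $\|\tilde f-f\|_\infty\le4\delta\|f\|_\infty$.*

This holds because $\Gamma$ has norm at most $2\delta\le1/2$ on bounded functions.

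### 4.2 Warm-up: The Analog Probe

**Lemma 4.2.** *There is a probe of size $1$ and energy $1$.*

*Proof.* Clients in context $s$ send $X/\sqrt\lambda$ in the first coordinate. The first coordinate of $Y/\sqrt\lambda$ has mean $\mu_{s,a_s}$ and variance at most $2/\lambda$. ∎

### 4.3 The Pulse Probe

When the block is small, clients rarely transmit, so they can afford a large constellation. This is the source of the cube root.

**Lemma 4.3.** *If $\lambda m\le1$, there is a probe of size $m$ and energy $\mathcal E\lesssim\lambda m\,(m^{2/n}+\ell)$.*

*Proof.* **Encoding.** Put $h_0=\lceil\sqrt\ell\rceil+1$ and $h=\max\{h_0,\lceil(2m)^{1/n}\rceil\}$. Assign distinct points $c_{s,\pm}\in\{h,\dots,2h-1\}^n$ to the $2m$ context–reward pairs in the block. A client observing $(s,X)$ sends $g\,c_{s,X}$, where $g$ is a large constant depending only on $n$. On average $\lambda m$ clients transmit, which gives the energy bound.

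Write $Y=gW+Z$. A sum of two or more codewords is not a codeword. Hence $f=\mathbf 1_{\{c_{s,+}\}}-\mathbf 1_{\{c_{s,-}\}}$ satisfies
$$\mathbb Ef(W)=\lambda\kappa\,\mu_{s,a_s},\qquad \kappa=(1-m/S)^{M-1}\ge1/e.$$
Here we used $m/S\le1/M$, and $\kappa=1$ when $M=1$.

**Decoding.** The sum $W$ lies in $\mathcal L=\{0\}\cup\{x\in\mathbb Z^n:\|x\|_\infty\ge h_0\}$. The learner rounds $Y/g$ to $\mathbb Z^n$, and replaces the result by $0$ if it is outside $\mathcal L$. Call the outcome $\hat W$, and let $Q$ be the resulting kernel on $\mathcal L$. Fact 1 applies with $\delta=\Pr(\|Z\|_\infty\ge g/2)$. The estimate $\tilde f(\hat W)/(\lambda\kappa)$ is therefore unbiased, and $\|\tilde f\|_\infty\le2$.

**Variance.** Define a measure on $\mathcal L$ by $\omega(0)=1$ and $\omega(x)=\lambda$ for $x\ne0$. If $W=x\ne0$, then some client's codeword equals $x$ minus the sum of the others. For each client this has probability at most $1/S$. Thus the law of $W$ is pointwise at most $\omega$.

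Let $|\Gamma|$ denote the entrywise absolute value of $\Gamma$. By translation invariance, the probabilities of rounding to a given lattice point, summed over all other inputs, total at most $\delta$. Also, for $x\neq0$ and $g^2\ge2$,
$$Q(0,x)\le2ne^{-g^2\ell/2}\le2n\lambda e^{-g^2/2}.$$
Consequently,
$$(\omega|\Gamma|)(x)\le2\lambda\delta+2n\lambda e^{-g^2/2}\quad(x\ne0),\qquad(\omega|\Gamma|)(0)\le\delta+\lambda(2h_0)^n\delta.$$
Since $\lambda h_0^n\lesssim1$, a large enough $g$ ensures $\omega|\Gamma|\le\omega/2$. It follows that $\omega Q\le\frac32\omega$ and $\omega|\tilde f|\le2\,\omega|f|=4\lambda$. Therefore
$$\mathbb E\tilde f(\hat W)^2\le2\,\omega Q|\tilde f|\le12\lambda,$$
and the estimate has variance at most $12e^2/\lambda$. ∎

### 4.4 The Histogram Probe

At higher power, many clients can transmit at once, and the learner decodes the histogram of their observations. Let $\Lambda=\max\{\lambda,1\}$.

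**Lemma 4.4.** *If $m\le S$ and $\lambda m\ge1$, there is a probe of size $m$ with $\ln\mathcal E\le c_1\ell\lambda m/\Lambda$, where $c_1\ge1$ is an absolute constant.*

*Proof.* **Encoding.** Put $b=\lceil3\lambda m\rceil+1\le5\lambda m$. There are $B=\binom{2m+b}{b}$ histograms $x\in\mathbb Z_{\ge0}^{2m}$ with total count at most $b$.

Choose the $2m$ codewords independently and uniformly from $\{bB^2+1,\dots,(b+1)B^2\}$. Two distinct histograms have the same codeword sum with probability at most $B^{-2}$. By a union bound, we can fix codewords for which all $B$ sums are distinct. Every sum of more than $b$ codewords exceeds all of these sums.

A client sends $g$ times its codeword in the first coordinate, where $g=4b/\sqrt{\min\{\lambda,1\}}$. The energy is at most $\mathcal E=\lambda m\,g^2(b+1)^2B^4$. Moreover,
$$\ln B\le\min\Big\{b\ln\Big(e+\frac{2em}b\Big),\ 2m\ln\Big(e+\frac{eb}{2m}\Big)\Big\}=O(\ell\lambda m/\Lambda).$$
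The logarithms of the other factors of $\mathcal E$ obey the same bound.

**The noiseless estimate.** Let $W$ be the codeword sum, and let $F$ be the total reward observed in context $s$. By construction, there is a function $f:\mathbb Z\to[-b,b]$ with $f(W)=F\cdot\mathbf 1\{\text{at most }b\text{ clients transmit}\}$.

By the Chernoff bound, at least $b-1$ of any fixed set of clients transmit with probability at most $e^{-\lambda m}$. Summing over single clients and over pairs gives
$$\mathbb Ef(W)=\lambda\kappa\,\mu_{s,a_s},\qquad\mathbb E(F-f(W))^2\le\lambda+\lambda^2e^{-\lambda m}\le2\lambda,$$
where $\kappa=\Pr(\mathrm{Bin}(M-1,m/S)\le b-1)\ge1/2$. Since $\operatorname{Var}F\le\lambda$, we get $\operatorname{Var}f(W)\le6\lambda$.

**Decoding.** Round the first coordinate of $Y/g$ to an integer $\hat W$. The error probability is $\delta\le4/g^2\le\min\{\lambda,1\}/(4b^2)$. By Fact 1, $\tilde f(\hat W)$ has the same mean as $f(W)$, and
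$$\mathbb E\big(\tilde f(\hat W)-f(W)\big)^2\le2(4\delta b)^2+2\delta(2b)^2\le4\lambda.$$
Thus $\tilde f(\hat W)/(\lambda\kappa)$ is unbiased with variance $O(1/\lambda)$. ∎

### 4.5 Regret Guarantees

**Theorem 4.5.** *For all parameters, one of the three probes has yield $N'\gtrsim N$. Consequently,*
$$R_T^*\lesssim M\sqrt{SKT/N}+\lambda MSK/N.$$

The first term dominates when $T\ge\lambda^2SK/N$. If $\lambda\le1$ and $T<SK/N$, the trivial bound $2MT$ suffices. Together with Theorem 3.1, this proves Theorem 1.1.

*Remark 4 (Other context distributions).* The upper bound holds for every known distribution on $[S]$. Split the contexts into $2S$ copies with masses $p_c\le1/S$, some possibly zero. Each client plays the arm assigned to its copy. With probability $1/2$ it reports its copy and reward. Otherwise it reports reward zero in a copy $c$ drawn with probability $1/S-p_c$. The reports form a uniform instance with $2S$ contexts, whose regret is half the true regret. Doubling $S$ changes $N$ by at most a constant factor.

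**Corollary 4.6.** *Let contexts be uniform on $[0,1]^d$, and let the mean rewards satisfy $|\mu_a(x)-\mu_a(x')|\le\|x-x'\|_\infty^\beta$ with $\beta\in(0,1]$. Fix $K\ge2$, $M$ and $\mathtt{SNR}>0$. For all sufficiently large $T$, the minimax regret is*
$$\Theta\left(MT\Big(\frac{K}{MT\cdot\mathtt{SNR}^{\,n/(n+2)}}\Big)^{\beta/(2\beta+d')}\right),\qquad d'=\frac{n+4}{n+2}\,d,$$
*with constants depending only on $n$ and $d$.*

The centralized exponent has $d'=d$ (see [10]). One real channel use gives $d'=5d/3$, and one complex channel use gives $d'=3d/2$. Theorem 4.5 and Corollary 4.6 are proved in Appendix A.

## 5 Concluding Remarks

A memoryless client can save power for a rare observation, but it cannot save channel uses for it. For contextual learning, this places the Gaussian channel polynomially above a fixed finite alphabet and polynomially below a large-alphabet erasure link of the same capacity.

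Our upper bounds assume a known context distribution. We have also not determined the regret at short horizons when $M>S$, or the dependence of the constants on a growing $n$. These cases remain open.

## Appendix A: Proofs of Theorem 4.5 and Corollary 4.6 (Regret Bounds)

### Proof of Theorem 4.5

We first obtain yield $N'\gtrsim\min\{N,\Lambda\}$. If $\lambda>1$, the analog probe has yield $\lambda\min\{1,\rho\}$, which suffices.

If $\lambda\le1$, let $r=(\rho/\lambda)^{1/(n+2)}$, so that the third term of (1) equals $\lambda r^n=\rho/r^2$. Use the pulse probe with $m=\min\{\lfloor1/\lambda\rfloor,\lceil r^n\rceil\}$. Since $m^{2/n}\lesssim1+r^2$,
$$N'\gtrsim\min\Big\{\lambda m,\ \frac\rho{m^{2/n}+\ell}\Big\}\gtrsim\min\Big\{1,\ \lambda r^n,\ \frac\rho{r^2},\ \frac\rho\ell\Big\}\ge\min\{1,N\}.$$

It remains to treat $N\ge4c_1\Lambda$. In both cases of (1), we then have
$$\ln(1+\rho)\ge\frac{\ell N}{2\Lambda}\ge1.$$
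Take $m=\lfloor N/(2c_1\lambda)\rfloor$. Then $m\le S$ and $\lambda m\ge N/(4c_1)\ge1$. The histogram probe has energy at most $1+\rho\le2\rho$, so its yield is at least $N/(8c_1)$. Lemma 4.1 completes the proof. ∎

### Proof of Corollary 4.6

Partition $[0,1]^d$ into $S=k^d$ equal cubes. For fixed $M$ and SNR and large $k$, formula (1) gives $N=M\cdot\mathtt{SNR}^{n/(n+2)}S^{-2/(n+2)}$. Choose
$$k=\Big\lceil\big(MT\cdot\mathtt{SNR}^{n/(n+2)}/K\big)^{1/(2\beta+d')}\Big\rceil.$$
Then $\sqrt{SK/(TN)}$ and $k^{-\beta}$ agree up to a factor depending on $n$ and $d$.

For the upper bound, treat each cube as one context. This adds at most $MTk^{-\beta}$ to the regret in Theorem 1.1.

For the lower bound, let $w(x)=\min\{1,4k\operatorname{dist}_\infty(x,\partial)\}$, where $\partial$ is the boundary of the cube containing $x$. Follow Appendix B with mean rewards $\Delta w(x)\mathbf 1\{a=v_s\}$ on cube $s$. These satisfy the Hölder condition when $\Delta\le k^{-\beta}/4$.

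Generate each reward in two steps. With probability $w(x)$, draw a sign with mean $\Delta\mathbf 1\{a=v_s\}$. Otherwise, draw a fair sign and set $V_i=0$. The likelihood ratio in Step 1 of Appendix B and the hypotheses of Lemma 3.2 are unchanged, so (4) holds.

In Step 3, define $f_{s,a}$ by averaging over cube $s$ with weights proportional to $w$. Bound (5) is then multiplied by $\int w\ge2^{-d}$. Taking $\Delta$ to be a small multiple of $k^{-\beta}$ gives the matching bound. ∎

## Appendix B: Proof of Theorem 3.1 (Lower Bound)

Fix a scheme and $\Delta\in(0,1/2]$. For $v\in\{0,1,\dots,K\}^S$, consider the instance with $\pm1$ rewards and means $\mu_{s,a}=\Delta\mathbf 1\{a=v_s\}$. Let $\mathbb P_v$ be the law of the learner's *view*, which consists of its seed and $Y_1,\dots,Y_T$.

Let $\mathcal J_v=\{(s,a):v_s=0,\ a\in[K]\}$. For $j=(s,a)\in\mathcal J_v$, let $v^j$ be obtained from $v$ by setting $v_s=a$. Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

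**Step 1: One round.** Fix $v$ and the view before round $t$. The clients are now independent. Let $\rho_t$ be their total conditional expected energy under $v$, and put
$$V_i=X_{t,i}\,e_{(s_{t,i},A_{t,i})}\,\mathbf 1\{v_{s_{t,i}}=0\}.$$
Under $v$, the pairs $(V_i,C_{t,i})$ satisfy the hypotheses of Lemma 3.2 with $\rho_t$ in place of $\rho$.

Fix $j\in\mathcal J_v$ and change the mean of pair $j$ to $u$. The law $P_{i,u}$ of client $i$'s data has density $1+uV_{i,j}$ with respect to $P_{i,0}$. Let $p_{j,u}$ be the density of $Y_t$, and let $I_j(u)$ be its Fisher information in $u$. For $u\in[0,1/2]$ and small $\epsilon$,
$$P_{i,u+\epsilon}=(1-u)P_{i,\epsilon/(1-u)}+uP_{i,1}.$$

We can therefore sample from $p_{j,u+\epsilon}$ as follows. Put each client in a set $A$ independently with probability $1-u$. Form $Y^A=Z+\sum_{i\in A}C_i$, with these clients at parameter $\epsilon/(1-u)$. Then add the other signals, whose law does not depend on $\epsilon$. Data processing for Fisher information at $\epsilon=0$ gives
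$$I_j(u)\le(1-u)^{-2}\,\mathbb E\Big(\mathbb E\Big[\sum_{i\in A}V_{i,j}\,\Big|\,A,Y^A\Big]\Big)^2.$$

The right side is computed under $v$ for every $j$. Apply Lemma 3.2 for each fixed $A$, setting $(V_i,C_i)=(0,0)$ outside $A$. This gives $\sum_jI_j(u)\le4c_0N(\rho_t)$. Hence, by Cauchy–Schwarz,
$$\sum_{j\in\mathcal J_v}d_H^2(p_{j,0},p_{j,\Delta})\le\frac\Delta4\int_0^\Delta\sum_jI_j(u)\,du\le c_0\Delta^2N(\rho_t).\tag{3}$$
(For the single-client links of Remark 3, use $p_{j,u}\ge(1-u)p_{j,0}$ to get $I_j(u)\le2I_j(0)$ directly.)

**Step 2: All rounds.** We use the following known chain rule [18, 19]. A short proof is in Appendix C.

**Fact 2.** *Let $\mathbb P,\mathbb Q$ be equivalent laws of a finite sequence, with one-step conditional laws $P_t,Q_t$. Then $d_H^2(\mathbb P,\mathbb Q)\le10\,\mathbb E_{\mathbb P}\sum_td_H^2(P_t,Q_t)$.*

The function $N(\cdot)$ is concave and nondecreasing, and $\mathbb E_v\rho_t\le\rho$ by (2). Thus (3), Fact 2 and Jensen's inequality give
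$$\sum_{j\in\mathcal J_v}d_H^2(\mathbb P_v,\mathbb P_{v^j})\le10c_0\Delta^2TN.\tag{4}$$

**Step 3: Regret.** Given the side information, each client has some probability of pulling $a$ in context $s$. Let $f_{s,a}$ be the average of these probabilities over clients and rounds. It is a function of the view, and $\sum_af_{s,a}=1$. The regret on $v$ equals
$$\lambda T\Delta\sum_{s:v_s\ne0}\mathbb E_v[1-f_{s,v_s}].$$

Draw the coordinates of $v$ independently, with $\Pr(v_s=0)=1/2$ and $\Pr(v_s=a)=1/(2K)$ for $a\in[K]$. The average regret equals the average over $v$ of
$$\frac{\lambda T\Delta}K\sum_{j\in\mathcal J_v}\mathbb E_{v^j}[1-f_j]\ \ge\ \frac{\lambda T\Delta}K\sum_{j\in\mathcal J_v}\Big(\mathbb E_v[1-f_j]-d_H(\mathbb P_v,\mathbb P_{v^j})\Big),$$
where we bounded total variation by $d_H$.

Each context with $v_s=0$ contributes $K-1\ge K/2$ to the sum of the first terms, and there are $S/2$ such contexts on average. Bounding the second terms by Cauchy–Schwarz and (4), the average regret is at least
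$$MT\Delta\Big(\frac14-\Delta\sqrt{\frac{10c_0TN}{SK}}\Big).\tag{5}$$
Take $\Delta=\min\{\frac12,\frac18\sqrt{SK/(10c_0TN)}\}$ to finish. ∎

## Appendix C: Proofs of Intermediary Results

### Proof of Lemma 3.2

Subtracting constants, assume $\mathbb EC_i=0$. Put $V=\sum_iV_i$ and $\phi(y)=\mathbb E[V\mid Y=y]$. Clearly $J\le\mathbb E|V|^2\le M$. We prove the remaining bounds in (1).

**Step 1: Subsets of clients.** Write $Z=\sum_iZ_i$ with independent $Z_i\sim\mathcal N(0,I_n/M)$, and let $\Omega_i=(V_i,C_i,Z_i)$. For $A\subseteq[M]$, put
$$Y_A=\sum_{i\in A}(C_i+Z_i),\qquad\phi_A=\mathbb E[\phi(Y)\mid(\Omega_i)_{i\in A}].$$
Since $Y=Y_A+Y_{A^c}$ with independent summands, $\phi_A$ is a function of $Y_A$.

Let $\pi$ be an independent uniform permutation, $A_k=\pi([k])$ and $\phi_k=\phi_{A_k}$. The martingale increments $d_k=\mathbb E|\phi_k-\phi_{k-1}|^2$ sum to $J$. They are nondecreasing in $k$: for $A\subseteq B$ and $i\notin B$, the difference $\phi_{A\cup\{i\}}-\phi_A$ is a conditional expectation of $\phi_{B\cup\{i\}}-\phi_B$. Hence, for $k\le k_0:=\lceil M/2\rceil$,
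$$\mathbb E|\phi_k|^2\le kJ/M,\qquad d_k\le2J/M.$$

Let $U_k=V_{\pi(k)}$ and $\xi_k=\langle\phi_k,U_k\rangle$. Given $\pi$, the vector $U_k$ is independent of $\phi_{k-1}$, has norm at most $1$, and has covariance at most $I/S$. So, for $k\le k_0$,
$$\mathbb E\xi_k=\frac JM,\qquad\mathbb E\xi_k^2\le\frac2S\,\mathbb E|\phi_{k-1}|^2+2d_k\le\frac JM\Big(\frac{2k}S+4\Big).\tag{6}$$

Define $\iota_k=I(U_k;Y_{A_k}\mid\pi)$. We record two upper bounds.

First, the $V_i$ are independent and $\pi(k)$ is uniform in $A_k$, so $k\iota_k\le I((V_i)_{i\in A_k};Y_{A_k}\mid\pi)$. The sum $Y_{A_k}$ has average signal energy at most $k\rho/M$ and noise covariance $(k/M)I_n$. The Gaussian capacity bound and Jensen's inequality give
$$k\iota_k\le\frac n2\ln(1+\rho).\tag{a}$$

Second, for $k\ge2$,
$$\iota_k\le I(\Omega_{\pi(k)};Y_{A_k}\mid\pi)=h(Y_{A_k}\mid\pi)-h(Y_{A_{k-1}}\mid\pi).$$
If $M>S$, telescope this inequality, using $h(Y)\le\frac n2\ln(2\pi e(1+\rho))$ and the fact that $Y_{A_S}$ contains independent Gaussian noise of covariance $I_n/\lambda$. We get
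$$\sum_{k=S+1}^M\iota_k\le\frac n2\ln\big(\lambda(1+\rho)\big).\tag{b}$$

**Step 2: The case $\lambda>1$.** Condition on $\pi$ and on the coordinate that supports $U_k$. The sign of $U_k$ is then uniform. By Pinsker's inequality, its squared posterior mean given $Y_{A_k}$ has expectation at most $2\iota_k$. Cauchy–Schwarz gives $(\mathbb E\xi_k)^2\le2\iota_k\,\mathbb E\xi_k^2$. By (6),
$$\iota_k\ge\frac J{4\lambda(k+2S)}\qquad(k\le k_0).$$

Taking $k=k_0$ in (a) gives $J\le10n\lambda\ln(1+\rho)$. This proves $J\lesssim\lambda\rho$, and it also proves the last bound in (1) when $\lambda\le64$.

For $\lambda>64$, we have $\sum_{k=S+1}^{k_0}(k+2S)^{-1}\ge\ln(\lambda/8)\ge\ell/3$. Then (b) gives $J\lesssim\lambda\big(1+\ln(1+\rho)/\ell\big)$.

**Step 3: The logarithmic bound for $\lambda\le1$.** We will use
$$\cosh(\ell x)-1\le x^2(\cosh\ell-1)\le\frac{e\,x^2}{2\lambda}\qquad(|x|\le1).\tag{c}$$

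Take $k=k_0\le S$, so that $\mathbb E\xi_k^2\le6J/M$. Let $\psi$ be $\phi_k$ with each coordinate clipped to $[-3,3]$. Since $(|x|-3)_+\le x^2/12$, (6) gives $\mathbb E\langle\psi,U_k\rangle\ge J/(2M)$.

Let $U'$ be an independent copy of $U_k$ given $\pi$. By symmetry and (c),
$$\ln\mathbb E_{U'}e^{\ell\langle\psi,U'\rangle/3}\le\frac1S\sum_j\big(\cosh(\ell\psi_j/3)-1\big)\le\frac{e|\psi|^2}{18M}.$$
The Donsker–Varadhan inequality and $\mathbb E|\psi|^2\le J$ now give
$$\iota_k\ge\frac JM\Big(\frac\ell6-\frac e{18}\Big)\ge\frac{J\ell}{64M}.$$
By (a), $J\le64n\ln(1+\rho)/\ell$.

**Step 4: The power-law bound for $\lambda\le1$.** Let $r=(\rho/\lambda)^{1/(n+2)}$. We must show that $J\lesssim\lambda r^n=\rho/r^2$. Step 3 settles two ranges:

- If $r<4\sqrt\ell$, then $J\lesssim\rho/\ell\lesssim\rho/r^2$.
- If $r>1/\lambda$, then $\ln(1+\rho)\lesssim1+\ln r=\ell+\ln(\lambda r)\le\ell\lambda r$, so $J\lesssim\lambda r^n$.

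Assume now that $4\sqrt\ell\le r\le1/\lambda$. Let $p$ be the density of $Y$, let $\gamma\le1$ be the density of $Z$, and put $C=\sum_iC_i$. Then $p(y)\phi(y)=\mathbb E[V\gamma(y-C)]$. For a unit vector $w$ we have $\mathbb E\langle w,V\rangle^2\le\lambda$, and also $\mathbb E\gamma(y-C)^2\le p(y)$. Cauchy–Schwarz gives
$$p(y)\,|\phi(y)|^2\le\lambda.\tag{7}$$

Next, independence and (c) give $\mathbb Ee^{\ell\langle w,V\rangle}\le e^2$. By Jensen's inequality and $\gamma\le1$,
$$e^{\ell\langle w,\phi(y)\rangle}\le\mathbb E\big[e^{\ell\langle w,V\rangle}\mid Y=y\big]\le e^2/p(y).$$
Therefore
$$|\phi(y)|\le\frac{2+\ln(1/p(y))}\ell.\tag{8}$$

Split $J=\int p|\phi|^2$ into three regions.

- On $\{|y|\le r\}$, the integral is $\lesssim\lambda r^n$ by (7).
- Where $|y|>r$ and $p(y)<\lambda^2|y|^{-2n-2}$, (8) gives $p|\phi|^2\lesssim\sqrt p\le\lambda|y|^{-n-1}$. The integral is $\lesssim\lambda$.
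- Elsewhere, (8) and $\ln r\le\ell$ give $|\phi(y)|\lesssim1+\ln(|y|/r)\le|y|/r$. The integral is $\lesssim r^{-2}\,\mathbb E[|Y|^2\mathbf 1\{|Y|>r\}]$.

Finally,
$$|Y|^2\mathbf 1\{|Y|>r\}\le4|C|^2+4|Z|^2\mathbf 1\{|Z|>r/2\}.$$
The $C_i$ are independent and centered, so $\mathbb E|C|^2\le\rho$. The Gaussian term has expectation $\lesssim e^{-r^2/16}\le\lambda$. Adding the three regions gives $J\lesssim\lambda r^n+\rho/r^2$, as required. ∎

### Proof of Fact 2

Let $L_t$ be the square root of the likelihood ratio $d\mathbb Q/d\mathbb P$ after $t$ steps, and put $\eta_t=d_H^2(P_t,Q_t)$. Under $\mathbb P$, the process $L_t^2$ is a martingale, and the conditional mean of $L_t$ is $L_{t-1}(1-\eta_t/2)$.

Let $\tau$ be the first time at which $L_t\ge2$, or the final time $T$ if there is none. Then
$$\mathbb E(1-L_\tau)^2=2(1-\mathbb EL_\tau)=\mathbb E\sum_{t\le\tau}L_{t-1}\eta_t\le2\,\mathbb E\sum_t\eta_t.$$
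On $\{L_\tau\ge2\}$, the conditional mean of $(1-L_T)^2$ is at most $1+L_\tau^2\le5(1-L_\tau)^2$. Off this event, $\tau=T$. Hence $d_H^2(\mathbb P,\mathbb Q)=\mathbb E(1-L_T)^2\le10\,\mathbb E\sum_t\eta_t$. ∎

### Proof of Lemma 2.1

Put $\epsilon=\alpha\sqrt{K/\tau}$ and $b_j=\alpha^2/(\epsilon2^j)$. Every arm starts with index $+\infty$. The algorithm repeatedly selects an arm of largest index and runs that arm's next stage, stopping after $\tau$ pulls.

Stage $j=0,1,\dots$ consists of three consecutive batches of $2^j$ pulls. It sets the arm's index to $\hat\mu_j+b_j$, where $\hat\mu_j$ is the median of the three batch means. If the median deviates from the arm's mean $\mu$ by at least $x$, then two batch means do. Applying Chebyshev's inequality conditionally to each batch gives
$$\Pr(\text{stage }j\text{ is completed and }|\hat\mu_j-\mu|\ge x)\le\frac{3\alpha^4}{4^jx^4}.\tag{9}$$

Fix an optimal arm, and let $G\ge0$ be the largest amount by which its index ever falls below its mean. By (9),
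$$\Pr(G>x)\le3\epsilon^2\sum_j\frac{b_j^2}{(x+b_j)^4}\le\frac{8\epsilon^2}{x^2}.$$
So $\mathbb EG\le6\epsilon$, and the arms with gap at most $\max\{2G,\epsilon\}$ contribute $O(\tau\epsilon)$ to the regret.

Now consider an arm with gap $\Delta>\epsilon$. On the event $\Delta>2G$, it starts stage $j+1$ only if $b_j\ge\Delta/4$ or $\hat\mu_j-\mu\ge\Delta/4$. By (9), its expected number of pulls on this event is at most
$$3+6\sum_{j\ge0}2^j\Big(\mathbf 1\{b_j\ge\Delta/4\}+\min\Big\{1,\frac{768\,\alpha^4}{4^j\Delta^4}\Big\}\Big)=O\Big(1+\frac{\alpha^2}{\epsilon\Delta}\Big).$$
Each such arm contributes $O(1+\alpha^2/\epsilon)$. The total regret is $O(\tau\epsilon+K+K\alpha^2/\epsilon)=O(\alpha\sqrt{K\tau}+K)$. ∎
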